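# One Speed per Job: Non-Preemptive Speed Scaling Under a Sum Power Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling on unlimited servers that share a power budget $\mathbf p$ is considered, where a job, once started, must run to completion at a single speed. Speed $s$ draws power $s^\alpha$ for a fixed $\alpha>1$, sizes are revealed on arrival, and the objective is flow time or flow time + energy. When the number of jobs $n$ is known, we show that the optimal competitive ratio is $\Theta((\log n)^{1/(\alpha-1)})$. When $n$ is unknown, a non-decreasing ratio $\rho(n)$ is achievable up to a constant factor if and only if $\sum_n 1/(n\rho(n)^{\alpha-1})$ converges.

If every job must also start on arrival, $n$ is known, and sizes lie within a known factor $W$ with $n\le W\le 2^{\sqrt n}$, the optimal ratio is $\Theta((\log n)^{1/(\alpha-1)}+(\log n\log W)^{1/\alpha})$. For polynomially bounded sizes, waiting is therefore worth more than a constant factor exactly when $\alpha>2$. The algorithms are deterministic and use no resource augmentation. The lower bounds allow randomization, and for flow time + energy they assume $n\ge\lceil\mathbf p\rceil^4$.

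## 1 Introduction

A cluster is often limited by the power it may draw rather than by the number of its servers. Vaze and Nair [12] model this with an unlimited supply of speed-scalable servers under a sum power constraint, where a job occupies one server at a time. They give an online algorithm whose competitive ratio, for flow time and for flow time + energy, depends only on the exponent $\alpha$ of the power function.

That algorithm may retune or suspend running jobs at every arrival and departure. In this model, however, no job ever needs another job's server, and power can be held in reserve cheaply, since halving a job's power slows it by only $2^{1/\alpha}$. This raises the question studied here. *What is lost if each job is given one speed and then left alone? What if it must also start the moment it arrives?* An algorithm of the second kind keeps no queue, and can tell each job its exact completion time on arrival.

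**Prior Work.** The flow time problem under a sum power constraint is equivalent to scheduling parallelizable jobs with speedup $x^{1/\alpha}$ on $x$ servers [12]. In that form, Edmonds [5] showed that equal sharing is constant competitive, and Berg et al. [4] found the optimal schedule for jobs released together. Both reallocate servers while jobs run. Fixed allocations [11] and limited preemption [6] have been studied for parallelizable jobs released together. For total flow time with fixed speeds and arrivals over time, we know of no earlier bound beyond the ratio $n^{1/\alpha}$ obtained by giving each job a $1/n$ share of the power.

On $m$ fixed-speed machines, forbidding preemption is expensive. Geng et al. [8] show that the optimal randomized ratio is $\Theta(\sqrt{n/m})$ for known $n$, and is linear in $n$ on one machine for unknown $n$. A constant ratio is possible with $O(\log W)$ times as many machines, where $W$ is the ratio of the largest to the smallest size [9].

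The closest result in spirit is that of Alon et al. [1]. For maximizing the value of jobs that meet their deadlines, they show that allowing only $k\ge1$ preemptions per job loses a factor $\Theta(\log_{k+1}\min\{n,W\})$. Quoting completion times on arrival has been studied on one preemptive machine [3].

We prove the following for both objectives. Sizes are revealed on arrival, and the lower bounds for flow time + energy assume $n\ge\lceil\mathbf p\rceil^4$.

- Suppose $n$ is known and each job may use $k$ intervals of constant speed. The optimal competitive ratio is $\Theta((1+\log n/\log 2k)^{1/(\alpha-1)})$ (Theorem 3). The lower bound holds even for offline schedules.
- For one speed per job and unknown $n$, a convergence test determines the achievable ratios (Theorem 6). Here the lower bound holds even against the best offline schedule with one speed per job.
- If jobs must also start on arrival, with $n$ and $W$ known and $n\le W\le2^{\sqrt n}$, the optimal ratio gains a second term, $(\log n\log W)^{1/\alpha}$ (Theorem 8). For example, for $\alpha=3$ and $W=n$, it is $\Theta(\log^{1/2}n)$ with waiting and $\Theta(\log^{2/3}n)$ without.

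## 2 Problem Formulation

An input has at most $n$ jobs. Job $j$ arrives at time $a_j\ge0$, when its size $w_j>0$ is revealed. It is processed on its own server at speed $s_j(t)$, and departs at the time $d_j$ at which it has received $w_j$ work. The sum power constraint is $\sum_j s_j(t)^\alpha\le\mathbf p$.

After dividing sizes and speeds by $\mathbf p^{1/\alpha}$, both problems of [12] ask to minimize the *cost*

$$\sum_j(d_j-a_j)+\eta\int\sum_j s_j(t)^\alpha\,dt\qquad\text{subject to}\quad\sum_j s_j(t)^\alpha\le1\ \text{ for all }t.\tag{1}$$

Here $\eta=0$ for flow time and $\eta=\mathbf p$ for flow time + energy. By Jensen's inequality, a job of size $w$ with flow time at most $f$ satisfies

$$\int s(t)^\alpha\,dt\ \ge\ w^\alpha f^{1-\alpha}.\tag{2}$$

A *run* of a job is an interval on which it has a constant positive speed. In a *$k$-run* schedule, each job is processed in at most $k$ runs. A *start-on-arrival* schedule is a 1-run schedule in which each job $j$ starts at $a_j$.

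**Remark 1.** In the language of parallelizable jobs, a 1-run schedule treats jobs as moldable. Each job receives a possibly fractional number of servers when it starts, and keeps them until it finishes.

**Metric.** Let $\mathsf{OPT}$ be the optimal offline cost over all schedules, and $\mathsf{OPT}_1\ge\mathsf{OPT}$ the optimal offline cost over 1-run schedules. If an optimum is not attained, the arguments below apply to schedules approaching it. The competitive ratio of an algorithm is the supremum over inputs of its cost divided by $\mathsf{OPT}$. A randomized algorithm must always obey the power constraint, and is charged its expected cost on each fixed input.

Throughout,
$$\nu=\frac1{\alpha-1},\qquad g=\max\{1,\lceil\eta\rceil\},$$
and $\log$ has base 2. Implied constants depend only on $\alpha$. Note that $g=1$ for the flow time problem.

We use one known result, whose proof is recalled in Appendix A. All other lemmas are also proved in the appendix.

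**Lemma 2** ([5] for $\eta=0$; [12]). *There is a deterministic online algorithm $\mathcal B$ for (1), with no limit on runs, whose cost is $O(\mathsf{OPT})$.*

## 3 Number of Jobs Known in Advance

Let $n\ge2$ and $k\ge1$ be known, and put $L=1+\log n/\log 2k$.

### 3.1 Algorithm REPLAY

REPLAY starts a job only after a simulated preemptive schedule has finished it, an idea due to Phillips et al. [10]. It reserves separate resources for separate scales, as in [9].

The algorithm has a power allowance $\pi\in[1/n,1]$. Theorem 3 uses $\pi=1$, and Section 4 uses smaller values. Let $\kappa=1+\lfloor\log k\rfloor$, and let $R$ be the least positive integer such that

$$R^{\alpha-1}\ge\frac{6\cdot2^\alpha G}{\pi},\qquad\text{where}\quad G=1+\left\lceil\frac{2+\log(n+2R)}{\kappa}\right\rceil.\tag{3}$$

**Simulation:** Run $\mathcal B$ in the background. Let $c_j$ be the simulated departure time of job $j$, and let $f_j=c_j-a_j$. Let $M(t)=\max_j(\min\{t,c_j\}-a_j)^+$ be the longest time that any job has spent in the simulated system by time $t$.

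**Speed:** For $i\in\mathbb Z$, the *windows of level $i$* are the intervals $[uR2^i,(u+1)R2^i)$ with $u\in\mathbb Z$. At time $c_j$, job $j$ is assigned the least level $i$ with
$$2^i\ge\max\{f_j,\ M(c_j)/n\}.$$
It is given the first window of that level starting at or after $c_j$, and the speed $s_j=2w_j/(R2^i)$. It thus needs half of its window.

**Scheduling:** Partition $\mathbb Z$ into *bands* of $\kappa$ consecutive levels. Consider the jobs, finished or not, whose window contains $t$ and whose level is at most $i$ and in the band of $i$. Let $Y_i(t)$ be the sum of $s_j^\alpha$ over these jobs. An unfinished job of level $i$ is processed at time $t$ if and only if $t$ lies in its window and $Y_i(t)\le\pi/G$.

The algorithm is online, since $Y_i(t)$ involves only jobs with $c_j\le t$.

**Theorem 3.**

*(i) REPLAY with $\pi=1$ is a $k$-run algorithm with competitive ratio $O(L^\nu)$ on inputs with at most $n$ jobs of arbitrary sizes.*

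*(ii) If $n\ge g^4$, there is an input with at most $n$ jobs, whose sizes lie within a factor $n$, on which every $k$-run schedule costs $\Omega(L^\nu)\,\mathsf{OPT}$.*

*Discussion:* For $k=1$ the optimal ratio is $\Theta((\log n)^\nu)$, and no constant number of pauses or speed changes per job improves this order. A constant ratio needs $k=n^{\Omega(1)}$, and such $k$ suffices. Since (ii) is an offline statement, neither randomization nor knowledge of the future improves the order of the worst case.

### 3.2 Proof of Theorem 3(i)

**Lemma 4.** *REPLAY finishes every job within its window, uses at most $k$ runs per job, and never draws more than power $\pi$. Moreover, $2\le R=O((L/\pi)^\nu)$.*

A job $j$ of level $i$ departs by $c_j+2R2^i$. Its flow time is therefore at most $f_j+4R(f_j+\max_{j'}f_{j'}/n)$, and the total flow time is at most $9R\sum_jf_j$.

Since $R\ge2$, we have $s_j\le w_j/f_j$. By (2), the energy $w_js_j^{\alpha-1}$ of job $j$ is at most its energy under $\mathcal B$. Lemmas 2 and 4 now give

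$$\text{cost of REPLAY}\ \le\ 9R\cdot(\text{cost of }\mathcal B)=O((L/\pi)^\nu)\,\mathsf{OPT}.\tag{4}$$

Taking $\pi=1$ proves (i). ∎

### 3.3 Proof of Theorem 3(ii)

We price power by a probability measure $\mu$ on time. Most instants are cheap, but the cheap instants are too fragmented for $k$ runs to exploit. The measure is a standard multiplicative cascade, and the jobs are placed on its Calderón–Zygmund stopping intervals. The underlying phenomenon is the gap between doubling measures and Muckenhoupt weights [7].

**The measure.** Let
$$b=2k,\qquad\epsilon=1-2^{1-\alpha},\qquad D=\left\lfloor\frac{\log n}{(6+2\nu)\log b}\right\rfloor.$$
We may assume that $D$ exceeds any given constant depending on $\alpha$, since otherwise $L=O(1)$ and there is nothing to prove. Then $D=\Theta(L)$.

A *cell* of depth $d$ is an interval $[ub^{-d},(u+1)b^{-d})\subseteq[0,1)$ with $u$ an integer. Give $[0,1)$ mass 1. Each cell of depth less than $D$ passes a fraction $(1+\epsilon)/b$ of its mass to each of its first $k$ children, and $(1-\epsilon)/b$ to each of the other $k$. Within a cell of depth $D$, mass is uniform. Call the resulting measure $\mu$, and let $\lambda_J=\mu(J)/|J|$ be the *density* of a cell $J$.

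**Lemma 5.** *If a job of size $w$ is processed in at most $k$ runs, all inside a cell $J$, then*
$$\int s(t)^\alpha\,d\mu(t)\ \ge\ \tfrac13\lambda_J\,w^\alpha(6|J|)^{1-\alpha}.$$

**Stopping cells.** Draw a point from $\mu$. The log-density of its depth-$D$ cell is a sum of $D$ independent terms, each equal to $\log(1\pm\epsilon)$ with probability $(1\pm\epsilon)/2$. Their mean $\gamma$ lies in $(0,1)$ and depends only on $\alpha$. Put $H=\lfloor\gamma D/6\rfloor$. By the law of large numbers, this cell has density at least $2^{\gamma D/2}\ge8^H$ with probability at least $1/2$.

For $1\le h\le H$, let $\mathcal S_h$ be the set of maximal cells of density at least $8^h$. These cells are disjoint, have depth at most $D$, and have total mass at least $1/2$. A cell has less than twice the density of its parent, so $8^h\le\lambda_J<2\cdot8^h$ for $J\in\mathcal S_h$. Hence

$$A:=\sum_{h=1}^H\sum_{J\in\mathcal S_h}8^h|J|\ \ge\ \frac H4.\tag{5}$$

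Inside $J\in\mathcal S_h$, the cells of density at least $8^{h+1}$ cover length at most $\mu(J)/8^{h+1}<|J|/4$. Choose a finite union of intervals $E_J$, of total length $|J|/4$, that lies in the first half of $J$ and avoids those cells. Every cell of $\mathcal S_{h'}$ with $h'>h$ lies inside a cell of $\mathcal S_h$, so the sets $E_J$ are pairwise disjoint.

**The input.** For this proof, let $R=\lfloor(H/(4\cdot24^\alpha))^\nu\rfloor=\Theta(L^\nu)$. For $J\in\mathcal S_h$, cut $E_J$ into $R$ consecutive parts of equal length. At the left end of each part, release a batch of
$$m_J=g8^h\quad\text{jobs of size}\quad m_J^{-1/\alpha}\frac{|J|}{4R}.$$

We have $H\le D$, $R\le D^\nu$ and $8^H\le2^D$. The number of jobs is therefore at most $Hb^DRg2^D\le gb^{(3+\nu)D}\le g\sqrt n\le n$. The sizes lie within a factor $b^D2^D\le n$.

**An unrestricted schedule.** Process each batch on its own part, with every job at speed $m_J^{-1/\alpha}$. This draws power 1 on the parts, which are disjoint. The batches of $J$ are present one at a time, within the first half of $J$, so the flow time is at most $\sum_Jm_J|J|/2=gA/2$. The energy term is at most $g\sum_J|E_J|\le gA/2$. Hence $\mathsf{OPT}\le gA$.

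**Any $k$-run schedule.** Give each job of $J$ the weight $|J|$, so that the total weight is $gRA$. Call the job *prompt* if it departs by the right end of $J$. By Lemma 5, a prompt job of $J\in\mathcal S_h$ satisfies
$$\int s^\alpha\,d\mu\ \ge\ \frac{8^h}{3}\cdot\frac{|J|^\alpha}{g8^h(4R)^\alpha}\cdot(6|J|)^{1-\alpha}=\frac{2|J|}{g(24R)^\alpha}.$$

The power constraint gives $\sum_j\int s_j^\alpha\,d\mu\le1$. By the choice of $R$ and (5), the prompt jobs thus have total weight at most
$$\frac{g(24R)^\alpha}{2}\le\frac{gRH}{8}\le\frac{gRA}{2}.$$

Every other job arrives in the first half of its cell and departs after the cell ends, so its flow time is at least half its weight. The cost is therefore at least $gRA/4\ge(R/4)\,\mathsf{OPT}$. ∎

## 4 Number of Jobs Unknown

We now consider 1-run algorithms that must perform well for all $n$ at once. Let $\rho:\mathbb N\to[1,\infty]$ be non-decreasing with $\rho(1)<\infty$, and let
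$$S=\sum_{m\ge1}\frac1{m\,\rho(m)^{\alpha-1}}.$$
The value $\rho(n)=\infty$ means that no guarantee is required for that $n$.

**Theorem 6.**

*(i) If $S<\infty$, there is a deterministic online 1-run algorithm that, without knowing $n$, costs $O(S^\nu\rho(n))\,\mathsf{OPT}$ on every input with at most $n$ jobs.*

*(ii) Suppose that, for every $n$, a randomized online 1-run algorithm has expected cost at most $\rho(n)\,\mathsf{OPT}_1$ on every input with at most $n$ jobs. Then*
$$\sum_{m\ge g^3}\frac1{m\,\rho(m)^{\alpha-1}}=O(1).$$
*In particular, $S<\infty$.*

*Discussion:* Without knowing $n$, a ratio of order $(\log n)^\nu(\log\log n)^{\nu+\varepsilon}$ is achievable for every $\varepsilon>0$, but not for $\varepsilon=0$. Part (ii) also applies to known $n\ge g^4$, by taking $\rho$ constant up to $n$ and infinite afterwards. It shows that the optimal 1-run ratio remains $\Theta((\log n)^\nu)$ when the benchmark is $\mathsf{OPT}_1$.

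### 4.1 Proof of Theorem 6(i)

Let $n_0=0$ and $n_e=2^{2^e}$ for $e\ge1$. *Epoch* $e$ consists of jobs $n_{e-1}+1,\dots,n_e$ in order of arrival. Put $\rho_e=\rho(n_{e-1}+1)$ and $Z=\sum_e2^e\rho_e^{1-\alpha}$.

The first term of $Z$ is at most $2S$. For $e\ge2$, the terms of $S$ with $n_{e-2}<m\le n_{e-1}$ sum to $\Omega(2^e\rho_e^{1-\alpha})$. Hence $Z=O(S)$.

Serve epoch $e$ by its own copy of REPLAY, with job bound $n_e$, with $k=1$, and with allowance
$$\pi_e=\frac1{n_e}+\frac{2^e\rho_e^{1-\alpha}}{2Z}.$$
The allowances sum to at most 1. By (4), epoch $e$ costs $O((2^e/\pi_e)^\nu)=O(Z^\nu\rho_e)$ times the optimum for its own jobs. These optima sum to at most $\mathsf{OPT}$, and $\rho_e\le\rho(n)$ for every non-empty epoch. ∎

### 4.2 Proof of Theorem 6(ii)

The input proceeds in stages, each much shorter and more costly than the one before. Every stage forces the algorithm to commit power that it cannot withdraw before the later stages arrive.

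Put $K=2^{1+\nu}$, $t_1=0$ and $T_1=1/g$. Given $t_h$ and $T_h$, independently draw $t_{h+1}$ uniformly from $[t_h,t_h+2T_h]$ and $U_h$ uniformly from $(0,1]$. Set $T_{h+1}=T_hU_h^\nu/2$. Since the $T_h$ at least halve,

$$t_{h+1}\le t_H\le t_{h+1}+4T_{h+1}\qquad\text{for all }H>h.\tag{6}$$

Let
$$m_h=\lceil K^h/T_h\rceil,\qquad R_h=\lceil16K\rho(m_h^3)\rceil.$$
Stage $h$ is *active* if $R_h\le m_h$, and has no jobs otherwise. An active stage has one batch at each time $t_h+uT_h/R_h$, for $u=0,\dots,R_h-1$. Each batch consists of $m_h$ jobs of size $\omega_h=m_h^{-1/\alpha}T_h/R_h$.

The input $\sigma_h$ consists of all of stage $h$ and, for each $h'<h$, the batches of stage $h'$ released before $t_{h'+1}$. It has at most $hm_h^2\le m_h^3$ jobs. For $H>h$, the inputs $\sigma_h$ and $\sigma_H$ agree before time $t_{h+1}$.

**Lemma 7.** $\mathsf{OPT}_1(\sigma_h)\le8Km_hT_h$.

Condition on the draws that determine $\sigma_h$, and suppose that stage $h$ is active. A job of this stage that departs after $t_h+2T_h$ has flow time at least $T_h$. By Lemma 7, the expected number of such jobs on $\sigma_h$ is at most $8K\rho(m_h^3)m_h\le R_hm_h/2$. So, in expectation, at least $R_hm_h/2$ jobs of the stage have their run inside $[t_h,t_h+2T_h]$.

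Fix the random bits of the algorithm and one such run, of length $\ell$. Consider the event that $t_{h+1}$ falls in the interior of the first half of the run and $4T_{h+1}\le\ell/2$. Its probability is
$$\frac{\ell}{4T_h}\cdot\left(\frac{\ell}{4T_h}\right)^{\alpha-1}=\left(\frac{\ell}{4T_h}\right)^\alpha.$$

On this event the job starts before $t_{h+1}$, so it has the same run on $\sigma_H$ for every $H>h$. By (6), it draws power $(\omega_h/\ell)^\alpha$ at time $t_H$. Its expected contribution is thus at least $(\omega_h/4T_h)^\alpha$, whatever the value of $\ell$. Hence, on $\sigma_H$, the expected power drawn by stage $h$ at time $t_H$ is at least
$$\frac{R_hm_h}{2}\left(\frac{\omega_h}{4T_h}\right)^\alpha=\frac{R_h^{1-\alpha}}{2\cdot4^\alpha}.$$

The total power at $t_H$ is at most 1. Removing the conditioning, summing over $h<H$ and letting $H\to\infty$ gives
$$\sum_h\mathbb E\left[R_h^{1-\alpha}\,\mathbf 1\{h\text{ is active}\}\right]\le2\cdot4^\alpha.$$
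An inactive stage has $R_h>m_h\ge2^h$, so the inactive stages add only $O(1)$ to this sum. Therefore $\sum_h\mathbb E[\rho(m_h^3)^{1-\alpha}]=O(1)$.

Finally, $\log(m_h/g)$ is non-negative and has expectation $O(h)$. By Markov's inequality, there is an integer $C=O(1)$ such that, for each $h$, $m_h^3\le g^32^{Ch}$ with probability at least $1/2$. Since $\rho$ is non-decreasing and at least 1,
$$\sum_{h\ge0}\rho(g^32^{Ch})^{1-\alpha}=O(1).$$
The terms of $S$ with $g^32^{Ch}\le m<g^32^{C(h+1)}$ sum to $O(\rho(g^32^{Ch})^{1-\alpha})$, which completes the proof. ∎

## 5 Jobs Started on Arrival

Let $n\ge2$ be known, together with a bound $W$ on the ratio of the largest to the smallest size. A job can no longer wait for a simulation to reveal how long it should take, so we estimate this time from recent arrivals.

### 5.1 Algorithm QUOTE

In this section, let
$$V=2+\log(nW),\qquad R=\max\left\{(4V\ln(1+n))^{1/\alpha},\ (16+4\log n)^\nu\right\}.$$

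**Counters:** Each level $i\in\mathbb Z$ has a counter $\theta_i$, initially zero. It increases by 1 when a job is assigned to level $i$, and otherwise decays as $d\theta_i/dt=-2^{-i}\theta_i$.

**Level:** Jobs are handled in order of arrival, with ties broken arbitrarily. Job $j$ is assigned the least level $i$ that satisfies, with the current counters,

$$\left(\frac{w_j}{2^i}\right)^\alpha(1+\eta+\theta_i)\le1\tag{7}$$

and

$$2^i\ge\frac{x_{j'}}{4n}\quad\text{for every job }j'\text{ handled earlier}.\tag{8}$$

We then set $x_j=2^i$.

**Speed:** Job $j$ starts at once at speed $w_j/(Rx_j)$, and departs at $a_j+Rx_j$.

**Theorem 8.** *Consider inputs with at most $n$ jobs whose sizes lie within a factor $W$.*

*(i) QUOTE obeys the power constraint and has competitive ratio*
$$O\left((\log n)^\nu+(\log n\cdot\log(nW))^{1/\alpha}\right).$$

*(ii) If $n\ge g^4$ and $n\le W\le2^{\sqrt n}$, every randomized online start-on-arrival algorithm has competitive ratio*
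$$\Omega\left((\log n)^\nu+(\log n\cdot\log W)^{1/\alpha}\right).$$

*Discussion:* For $W=n^c$ with fixed $c\ge1$, the optimal ratio grows as $(\log n)^{\max\{1/(\alpha-1),\,2/\alpha\}}$. Comparing with Theorem 3, giving up the queue leaves the order of the ratio unchanged for $\alpha\le2$, and increases it for $\alpha>2$.

### 5.2 Proof of Theorem 8(i)

The first lemma shows that the estimates $x_j$ are accurate in total. The second shows that stretching them by $R$ makes them feasible.

**Lemma 9.** $\sum_jx_j=O(\mathsf{OPT})$.

**Lemma 10.** *At every time, QUOTE draws power at most* $2R^{-\alpha}\big(V\ln(1+n)+R(4+\log n)\big)$.

By the choice of $R$, each of the two terms in Lemma 10 contributes at most $1/2$. Job $j$ has flow time $Rx_j$. By (7), its energy term is $\eta Rx_j(w_j/(Rx_j))^\alpha\le x_j$. By Lemma 9, the cost is at most $(R+1)\sum_jx_j=O(R)\,\mathsf{OPT}$. ∎

### 5.3 Proof of Theorem 8(ii)

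The first term follows from Theorem 3(ii) with $k=1$. For the second, we may assume $n\ge16$. Put $H=\lfloor\frac14\log n\rfloor$ and $N=\lfloor\frac14\log W\rfloor$.

There are $N$ rounds, each with $H$ groups. For $1\le r\le N$ and $0\le\ell<H$, group $\ell$ of round $r$ has
$$g2^\ell\quad\text{jobs of size}\quad4^r2^{-\ell}(g2^\ell)^{-1/\alpha}.$$
There are at most $Ng2^H\le n$ jobs, and their sizes lie within a factor $4^{N+H}\le W$. They arrive at distinct times, round after round, within $[0,\xi]$, where $\xi$ is smaller than both $1/n$ and the smallest size. Let $\sigma_r$ be the input consisting of the first $r$ rounds.

**The optimum.** On $\sigma_r$, give round $r'$ the power $2^{r'-r-1}$ from time $\xi$ onwards. Serve its groups one at a time in decreasing order of $\ell$, with equal speeds inside a group. Group $\ell$ takes time at most $2^{r+r'+1-\ell}$, and so ends by $\xi+2^{r+r'+2-\ell}$.

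The total flow time is at most $n\xi+8gH4^r\le9gH4^r$. Whenever power is drawn, at least $g\ge\eta$ jobs are present, so the energy term is at most the flow time. Hence $\mathsf{OPT}(\sigma_r)\le18gH4^r$.

**The algorithm.** Speeds are at most 1, so on $\sigma_N$ all jobs are running at time $\xi$. Some round $r$ therefore receives expected power at most $1/N$. The algorithm treats this round identically on $\sigma_r$.

Let $z_\ell$ be the power given to group $\ell$ of round $r$. By convexity, the flow time of this group is least when $z_\ell$ is split equally, so it is at least $g4^rz_\ell^{-1/\alpha}$. Since $\sum_\ell\mathbb Ez_\ell\le1/N$, Jensen's inequality shows that the expected flow time on $\sigma_r$ is at least
$$gH4^r(NH)^{1/\alpha}\ \ge\ \frac{(NH)^{1/\alpha}}{18}\,\mathsf{OPT}(\sigma_r).\qquad∎$$

## 6 Conclusions

We studied what it costs to leave running jobs alone under a sum power constraint, when sizes are revealed on arrival. For known $n$, one speed per job costs a factor $\Theta((\log n)^{1/(\alpha-1)})$ in the worst case, online or offline. For unknown $n$, a convergence test gives the achievable ratios.

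With polynomially bounded sizes, starting every job on arrival preserves the order of the ratio exactly when $\alpha\le2$. We have not determined the dependence on $W$ outside the range $n\le W\le2^{\sqrt n}$, nor the best dependence of the constants on $\alpha$.

## References

[1] N. Alon, Y. Azar, and M. Berlin. The price of bounded preemption. *ACM Transactions on Parallel Computing*, 2021.

[2] S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In *SODA*, 2012.

[3] N. Bansal, H.-L. Chan, and K. Pruhs. Competitive algorithms for due date scheduling. *Algorithmica*, 59, 2011.

[4] B. Berg, R. Vesilo, and M. Harchol-Balter. heSRPT: Optimal scheduling of parallel jobs with known sizes. *SIGMETRICS Performance Evaluation Review*, 47(2):18–20, 2019.

[5] J. Edmonds. Scheduling in the dark. *Theoretical Computer Science*, 235(1):109–141, 2000.

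[6] J. Edmonds, D. D. Chinn, T. Brecht, and X. Deng. Non-clairvoyant multiprocessor scheduling of jobs with changing execution characteristics. *Journal of Scheduling*, 6, 2003.

[7] C. Fefferman and B. Muckenhoupt. Two nonequivalent conditions for weight functions. *Proceedings of the AMS*, 45, 1974.

[8] Y. Geng, E. Sun, Z. Yang, and Y. Zhang. Online flow time minimization: Tight bounds for non-preemptive algorithms. arXiv:2511.03485, 2025.

[9] C. A. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 32, 2002.

[10] C. A. Phillips, C. Stein, and J. Wein. Minimizing average completion time in the presence of release dates. *Mathematical Programming*, 82, 1998.

[11] J. Turek, W. Ludwig, J. L. Wolf, L. Fleischer, P. Tiwari, J. Glasgow, U. Schwiegelshohn, and P. S. Yu. Scheduling parallelizable tasks to minimize average response time. In *SPAA*, 1994.

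[12] R. Vaze and J. Nair. Speed scaling with multiple servers under a sum power constraint. arXiv:2108.06935, 2021.

## Appendix

### A. Proof of Lemma 2

We apply the potential function of [12] to equal sharing. Let $\psi(r)=\max\{r,\eta\}^{1/\alpha}$. With $u$ unfinished jobs, $\mathcal B$ runs each at speed $1/\psi(u)$. This is feasible, and costs at most $2u$ per unit time.

Let $r_j\in\{1,\dots,u\}$ be the position of job $j$ among the unfinished jobs, oldest first. Let $z_j$ be its remaining work under $\mathcal B$ minus its remaining work in the optimal schedule. The potential $\Phi=\sum_j\psi(r_j)z_j^+$ starts and ends at zero, and does not increase at arrivals or departures.

Let the optimal schedule have $u_o$ unfinished jobs and draw power $P_o\le1$. Since $r/u\le\psi(r)/\psi(u)\le1$, the jobs it has already finished reduce $\Phi$ at rate at least $u/2-u_o$. Its speeds sum to at most $u_o^{1-1/\alpha}P_o^{1/\alpha}$. By the weighted AM–GM inequality,
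$$\frac{d\Phi}{dt}\le-\frac u2+u_o+(\max\{u,\eta\}P_o)^{1/\alpha}u_o^{1-1/\alpha}\le-\frac u4+(1+4^\nu)u_o+\eta P_o.$$
Integrating shows that $\mathcal B$ costs at most $8(1+4^\nu)\,\mathsf{OPT}$. ∎

### B. Proof of Lemma 4

*Size of $R$.* Condition (3) forces $R\ge2$. For the upper bound, try $R=\lceil C(L/\pi)^\nu\rceil$ with $C\ge2$. Since $L/\pi\le n^2$ and $\kappa\ge\frac12\log2k$, this gives $G=O(L\log C)$. So (3) holds once $C$ is a large enough constant.

*Runs.* The windows of different levels are nested or disjoint. Hence $Y_i$ is constant on each window of the lowest level in the band of $i$. A window of level $i$ contains at most $2^{\kappa-1}\le k$ of these, and a job has at most one run in each.

*Completion.* Let $I$ be a window of level $i$. Suppose that a job $j$, of level $i'\le i$, contributes to $Y_i$ somewhere on $I$. Its window then lies inside $I$. Let $E_j$ be its energy under $\mathcal B$. Since $f_j\le2^{i'}$, inequality (2) bounds its contribution to $\int_IY_i$ by
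$$R2^{i'}s_j^\alpha=2^\alpha R^{1-\alpha}w_j^\alpha2^{i'(1-\alpha)}\le2^\alpha R^{1-\alpha}E_j.$$

The job arrived at most $(R+1)2^{i'}\le2|I|$ before its window began, and left the simulation by the start of that window. So $\mathcal B$ served all these jobs within one interval of length $3|I|$, and $\sum_jE_j\le3|I|$. By (3),
$$\int_IY_i\le3\cdot2^\alpha R^{1-\alpha}|I|\le\frac{\pi|I|}{2G}.$$
By Markov's inequality, $Y_i\le\pi/G$ on at least half of $I$. Every job assigned to $I$ therefore finishes in it.

*Power.* Fix a time $t$ and a band. If $i$ is the highest level of this band with a running job, the band draws at most $Y_i(t)\le\pi/G$. It remains to show that at most $G$ bands have a running job.

Let job $j$, of level $i$, be running, so that $c_j\le t<c_j+2R2^i$. The function $M$ is non-decreasing and 1-Lipschitz, and $M(c_j)\ge f_j$. Thus
$$2^i<2M(c_j)\le2M(t),\qquad M(t)\le M(c_j)+2R2^i\le(n+2R)2^i.$$
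The levels of running jobs are confined to at most $2+\log(n+2R)$ consecutive integers, which meet at most $G$ bands. ∎

### C. Proof of Lemma 5

For a run $I\subseteq J$, let $d_I\ge1$ be the least integer with $|I|\ge2|J|b^{-d_I}$. The cells of length $|J|b^{-d_I}$ contained in $I$ cover at least a third of it. Each has density at least $(1-\epsilon)^{d_I}\lambda_J=2^{-d_I(\alpha-1)}\lambda_J$. Therefore
$$|I|^{1+\nu}\mu(I)^{-\nu}\le(3/\lambda_J)^\nu\,2^{d_I}|I|.$$

The runs with $d_I=1$ contribute at most $2|J|$ to $\sum_I2^{d_I}|I|$. For a run with $d_I\ge2$, minimality of $d_I$ gives
$$2^{d_I}|I|<4|J|(2/b)^{d_I-1}\le4|J|/k.$$
There are at most $k$ runs, so $\sum_I2^{d_I}|I|\le6|J|$.

Let $s_I$ be the speed on $I$. By Hölder's inequality,
$$w^\alpha=\Big(\sum_Is_I|I|\Big)^\alpha\le\Big(\sum_Is_I^\alpha\mu(I)\Big)\Big(\sum_I|I|^{1+\nu}\mu(I)^{-\nu}\Big)^{\alpha-1}\le\frac{3(6|J|)^{\alpha-1}}{\lambda_J}\int s^\alpha d\mu.\qquad∎$$

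### D. Proof of Lemma 7

For an active stage $h'\le h$, let $v=\lceil2^{\nu(h-h'+1)}\rceil$. Start each of its jobs on arrival, at speed $m_{h'}^{-1/\alpha}/v$. A batch draws power $v^{-\alpha}$, and at most $v$ batches of the stage overlap. The stage thus draws at most $v^{1-\alpha}\le2^{h'-h-1}$, and the schedule is feasible.

Since $m_{h'}T_{h'}\le2K^{h'}$ and $K=2^{1+\nu}$, the flow time of the stage is at most
$$v\,m_{h'}T_{h'}\le4\cdot2^{\nu(h-h'+1)}K^{h'}=4K^{h+1}2^{h'-h-1}.$$
The total flow time is therefore at most $4K^{h+1}$. Each job draws power at most $1/m_{h'}\le1/g$, so the energy term is at most the flow time. The cost is at most $8K^{h+1}\le8Km_hT_h$. ∎

### E. Proof of Lemma 9

We use the counters as prices for power, in the spirit of dual fitting [2]. Let $X=\sum_jx_j$ and $\lambda(t)=1+\eta+\sum_i\theta_i(t)$. Each job $j$ adds exactly $x_j$ to $\int\sum_i\theta_i\,dt$.

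Let $s_j^*$ and $f_j^*$ be the speeds and flow times in the optimal schedule. Its power is at most 1, and is zero when no job is present. Hence its energy is at most its flow time, and

$$\sum_j\int\lambda(t)s_j^*(t)^\alpha\,dt\le\mathsf{OPT}+X.\tag{9}$$

Put $\delta=(4e\cdot2^\alpha)^{-\nu}\le1/2$. For a job $j$ of level $i$, level $i-1$ violated (7) or (8).

*Case I: level $i-1$ violated (8).* Then $x_j<X/(2n)$. These jobs contribute at most $X/2$ to $X$.

*Case II: $f_j^*\ge\delta x_j$.* These jobs contribute at most $\mathsf{OPT}/\delta$.

*Case III: level $i-1$ violated (7), and $f_j^*<\delta x_j$.* Since $f_j^*<2^{i-1}$, the counter $\theta_{i-1}$ falls by at most a factor $e$ during $(a_j,a_j+f_j^*]$. So $\lambda(t)\ge e^{-1}(x_j/(2w_j))^\alpha$ on this interval. By (2),
$$\int\lambda(t)s_j^*(t)^\alpha\,dt\ \ge\ \frac1e\left(\frac{x_j}{2w_j}\right)^\alpha w_j^\alpha(\delta x_j)^{1-\alpha}=4x_j.$$
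By (9), these jobs contribute at most $(\mathsf{OPT}+X)/4$.

The three cases cover all jobs, so $X\le X/2+\mathsf{OPT}/\delta+(\mathsf{OPT}+X)/4$. Hence $X\le(1+4/\delta)\,\mathsf{OPT}$. ∎

### F. Proof of Lemma 10

*At most $V$ levels are used.* By (7), every level used has $2^i\ge w_{\min}(1+\eta)^{1/\alpha}$. Let $i^*$ be the least integer with $2^{i^*}\ge w_{\max}(n+\eta)^{1/\alpha}$. Level $i^*$ always satisfies (7). By induction over the jobs, it also satisfies (8), and no higher level is used. As $(n+\eta)/(1+\eta)\le n$, at most $2+\log(nW)=V$ levels are used.

*The power of one level.* Let $\phi_i=\ln(1+\theta_i)$. It stays in $[0,\ln(1+n)]$ and decreases at rate at most $2^{-i}$. Its upward jumps during a closed interval of length $\ell$ therefore sum to at most $\ln(1+n)+\ell2^{-i}$.

A job assigned to level $i$ when the counter equals $\theta$ raises $\phi_i$ by $\ln(1+\frac1{1+\theta})\ge\frac1{2(1+\theta)}$. By (7), this job draws power at most $R^{-\alpha}/(1+\theta)$. So the level-$i$ jobs that arrive in a closed interval of length $\ell$ draw total power at most

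$$2R^{-\alpha}\left(\ln(1+n)+\ell2^{-i}\right).\tag{10}$$

*Summing over levels.* Fix a time $t$. Let $j_0$ be a running job of the lowest level, say $i_0$. We apply (10) to each level that has a running job.

- At most $3+\log n$ levels have $2^{i_0}\le2^i\le4n2^{i_0}$. Their running jobs arrived in $[t-R2^i,t]$, so we may take $\ell2^{-i}=R$ for each.
- If $2^i>4n2^{i_0}$, condition (8) for $j_0$ shows that every job of level $i$ was handled after $j_0$. Its running jobs therefore arrived in $[a_{j_0},t]$, and we may take $\ell=R2^{i_0}$. Over all such levels, the terms $\ell2^{-i}$ sum to at most $R$.

The term $\ln(1+n)$ occurs at most $V$ times. The total power is thus at most $2R^{-\alpha}(V\ln(1+n)+R(4+\log n))$. ∎
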